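\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Anderson acceleration of the proximal point method on linear problems:
stagnation with memory one, and why residual descent is not a safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
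\noindent
We study Anderson acceleration (AA) of the proximal point method (PPM) for a
\emph{linear} monotone equation $Mx=0$. On such problems the AA residual never
increases, which has been taken to mean that no safeguard is required. We ask
whether the residual tends to zero. The answer is no. We construct an
injective, monotone, trace-class operator on a Hilbert space and a starting
point from which AA with memory one has residuals bounded away from zero,
while its iterates escape to infinity faster than a prescribed power of $k$.
The initialization is the standard one, and every least-squares problem has a
unique solution. Consequently there is an absolute constant $c_*>0$ such that,
for every $K$, some strongly monotone matrix of order at most $K+2$ leaves
AA(1) with residual at least $c_*d_0$ after $K$ steps, where $d_0$ is the
initial distance to the solution. PPM achieves $d_0/\sqrt{K+1}$ on the same
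matrix. Escape is the only way AA can fail on a linear problem: for every
memory, a distance test that costs no resolvent evaluation restores the PPM
rate. The counterexample is for memory one; larger finite memories remain open.
\end{abstract}

\noindent\textbf{Keywords.} proximal point method, Anderson acceleration,
monotone linear operator, stagnation, safeguarding, non-normal operator

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47J25, 65B05, 65F10, 65J10

\section{Introduction}

Let $M$ be a maximal monotone operator that has a zero, and let
$J=(I+M)^{-1}$. The residual $r(y)=J(y)-y$ along the proximal point method
$y_{k+1}=J(y_k)$ satisfies
\begin{equation}\label{eq:ppm}
\norm{r(y_k)}\le\frac{d_0}{\sqrt{k+1}},
\end{equation}
whatever the operator and the dimension \cite{BL,GY}. Anderson acceleration
AA($m$) \cite{And,WN} instead applies $J$ to the last $m+1$ iterates and
combines the results with least-squares weights. On nonlinear problems it can
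cycle or diverge, so it is normally run with a safeguard.

Jia, Shehu and Yao \cite[Cor.~2.5]{JSY} note that for linear $M$ the AA
residuals are nonincreasing, for every memory. They conclude that linear
problems need no safeguard. In their experiments AA tracks the rate
\eqref{eq:ppm} with a better constant, and their open problems concern its
distance from the optimal rate $d_0/(k+1)$. A decreasing sequence need not
tend to zero, however, so a more basic question comes first:

\begin{quote}
\emph{On linear monotone problems, does AA inherit the rate of PPM, or any
rate independent of the operator? Does it converge at all?}
\end{quote}

We show that all three answers are negative for memory one.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3.2em]
\item \textbf{Stagnation on a linear problem}
(Sections~\ref{sec:main}--\ref{sec:exact}). There is a bounded monotone linear
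operator with a unique zero on which AA(1) satisfies
$\inf_k\norm{r(y_k)}>0$ and $\norm{y_k}\to\infty$ (Theorem~\ref{thm:main}).
Every step of this run passes the test $\norm{r(y_{k+1})}\le\norm{r(y_k)}$.
\item \textbf{No dimension-free rate} (Section~\ref{sec:main}). Over monotone
matrices, the worst-case residual of AA(1) after $K$ steps is $\Theta(d_0)$,
uniformly in $K$ (Corollary~\ref{cor:finite}). Thus AA(1) can be worse than
the method it accelerates by a factor of order $\sqrt K$, the largest order
possible for the ratio of their worst cases.
\item \textbf{What a safeguard must control} (Section~\ref{sec:descent}). For
every memory, bounded extrapolations give the PPM rate, and boundedness can be
enforced at no oracle cost (Corollary~\ref{cor:test}). Restarting AA(1) after
each extrapolation also gives a dimension-free rate
(Proposition~\ref{prop:restart}), so the failure comes from sliding the window.
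\end{enumerate}

\subsection{Related work}

\textbf{Linear problems.} Toth and Kelley \cite{TK} prove that AA($m$)
converges on affine contractions. Lerman and Zhang \cite{LZ} bound its
asymptotic factor by the numerical radius, determine when it beats the
contraction constant, and show that AA(1) can be slower than the spectral
radius predicts. Restarted AA(1) on certain normal matrices is analysed in
\cite{KDS}. These are linear convergence results with factors that depend on
the matrix. They do not decide whether a bound like \eqref{eq:ppm} holds.

\textbf{Failure of AA, and safeguards.} Mai and Johansson \cite{MJ} exhibit a
scalar gradient step on which AA(1) approaches a cycle. Quartz, Liu and
De~Sterck \cite{QLD} find the sharp Lipschitz threshold for global convergence
of AA(1), and divergent examples for every $m\ge2$. These maps are nonlinear,
and the examples exploit the difference between a combination of residuals and
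the residual of the combination. For linear maps that difference vanishes. To
our knowledge, Theorem~\ref{thm:main} is the first example of nonconvergence
of AA on a linear firmly nonexpansive map that has a fixed point. Globally
convergent safeguards for nonexpansive maps are given in \cite{ZOB,FZB,BiLi}.

\textbf{Methods of proof.} Prescribing the residuals first and the operator
afterwards is the approach of Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} to
GMRES. Here the operator must also be monotone, and the solution must lie at
finite distance. Our slowly drifting approximate eigenvectors are in the
spirit of the wave packets of \cite{TC}, and our positivity estimate is an
elementary inequality of G\aa rding type.

\subsection{Notation}

Hilbert spaces are real, and $M$ is linear from now on. We write $L=J$ and
$A=I-L$, so that $r(y)=-Ay$. We put $Z=\ker A$,
$d(y)=\operatorname{dist}(y,Z)$ and $d_0=d(y_0)$. Firm nonexpansiveness of $L$
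means
\begin{equation}\label{eq:coco}
\inner{Ay}{y}\ge\norm{Ay}^2,\qquad\text{equivalently}\qquad
\norm{Ly}^2\le\norm y^2-\norm{Ay}^2 .
\end{equation}
Conversely, if $A$ satisfies \eqref{eq:coco} and $\norm A<1$, then
$M=A(I-A)^{-1}$ is bounded and monotone, with resolvent $I-A$. We write
$f\asymp g$ if $f/g$ lies between two positive constants.

\section{What residual descent does give}\label{sec:descent}

\begin{definition}[AA($m$) on a linear problem]\label{def:aa}
Put $\bar y_0=y_0$. For $k\ge1$ let $\bar y_k$ minimize $\norm{Ay}$ over the
affine hull of $y_{k-\min(m,k)},\dots,y_k$. Set $y_{k+1}=L\bar y_k$.
\end{definition}

By linearity this is the usual method \cite[Def.~2.1]{JSY}. With $g_k=Ay_k$,
it takes the point of least norm in the affine hull of the stored $g_j$ and
applies $L$ to it. In particular $\norm{g_{k+1}}\le\norm{g_k}$.

We use Kato's inequality \cite{Kato}: a bounded linear operator with
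$\inner{Ay}{y}\ge0$ for all $y$ satisfies
$\norm{Ay}^2\le2\norm y\norm{A^2y}$. Subtracting from $y$ its projection onto
$Z$ gives
\begin{equation}\label{eq:kato}
\norm{Ay}^2\le2\,d(y)\,\norm{A^2y}.
\end{equation}

\begin{lemma}[Rate from distance]\label{lem:dist}
Suppose that $y_{k+1}=L\bar y_k$ and $\norm{A\bar y_k}\le\norm{Ay_k}$ for all
$k$. As long as $r(y_k)\ne0$,
\[
\frac1{\norm{r(y_k)}^2}\ge\frac1{\norm{r(y_0)}^2}
+\frac14\sum_{j<k}\frac1{d(\bar y_j)^2}.
\]
\end{lemma}
\begin{proof}
Let $b=A\bar y_j$. By \eqref{eq:coco} and \eqref{eq:kato},
$\norm{g_{j+1}}^2\le\norm b^2-\norm b^4/(4d(\bar y_j)^2)$. Take reciprocals,
use $\norm b\le\norm{g_j}$, and sum.
\end{proof}

Thus AA($m$) can fail on a linear problem only if
$\sum_jd(\bar y_j)^{-2}<\infty$. The separating half-spaces familiar from
\cite{SS} give a way to prevent this.

\begin{corollary}[A distance test]\label{cor:test}
Fix $\Theta\ge0$ and put
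$\delta_k=\max_{j\le k}\inner{r(y_j)}{Ly_j-y_0}/\norm{r(y_j)}$. Run AA($m$),
but replace $\bar y_k$ by $y_k$ whenever
$\norm{\bar y_k-y_0}>\Theta\delta_k$. Then
$\norm{r(y_k)}\le2(1+\Theta)d_0/\sqrt k$.
\end{corollary}
\begin{proof}
By \eqref{eq:coco}, $\inner{r(y_j)}{Ly_j-z}\le0$ for $z\in Z$, so
$\delta_k\le d_0$. Since $d(y_{k+1})\le d(\bar y_k)$, induction gives
$d(\bar y_k)\le(1+\Theta)d_0$. Apply Lemma~\ref{lem:dist}.
\end{proof}

\begin{proposition}[Restarting]\label{prop:restart}
Let $y^{(0)}=y_0$, and let $y^{(j+1)}$ be the second iterate of AA(1) started
at $y^{(j)}$. Then $\norm{r(y^{(j)})}\le d_0\,j^{-1/10}$ for $j\ge1$.
\end{proposition}
\begin{proof}
Write $y=y^{(j)}$ and $g=Ay\ne0$. Then $y^{(j+1)}=L\bar y$, where
$\bar y=y-tg$ and $t=\inner g{Ag}/\norm{Ag}^2\ge1$. With
$s=t^2\norm{Ag}^2/\norm g^2$ we have $\norm{A\bar y}^2=(1-s)\norm g^2$. By
monotonicity and \eqref{eq:kato},
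\[
d(\bar y)^2\le d(y)^2+t^2\norm g^2\le(1+4s)\,d(y)^2,
\qquad s\ge\frac{\norm g^2}{4d(y)^2}.
\]
Since $(1+4s)(1-s)^4\le1$, the product $d(y^{(j)})\norm{Ay^{(j)}}^4$ is
nonincreasing, hence at most $d_0^5$. So $T_j=\norm{Ay^{(j)}}^{-2}$ satisfies
$T_{j+1}-T_j\ge1/(4d_0^{10}T_j^4)$, and $T_j^5\ge j/d_0^{10}$.
\end{proof}

\section{Stagnation with memory one}\label{sec:main}

\begin{theorem}[AA(1) need not converge on a linear problem]\label{thm:main}
For every $\nu>0$ there are a separable Hilbert space $\Hh$, an injective
monotone trace-class operator $M$ on $\Hh$, a point $y_0$, and constants
$\gamma,\gamma'>0$ such that AA(1) has unique weights at every step and
\[
\norm{r(y_k)}\ge\gamma,\qquad\norm{y_k}\ge\gamma'k^\nu
\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Infinite dimension is necessary. In finite dimension \eqref{eq:coco} makes $L$
a strict contraction on the range of $A$, so the residuals tend to zero. The
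failure appears there as a lack of uniformity.

\begin{corollary}[No dimension-free rate]\label{cor:finite}
There is an absolute constant $c_*>0$ with the following property. For every
$K$ there are a strongly monotone matrix of order at most $K+2$ and a starting
point with $d_0=1$ for which AA(1) satisfies $\norm{r(y_K)}\ge c_*$.
\end{corollary}
\begin{proof}
Take the instance of Theorem~\ref{thm:main} with $\nu=1$; its construction has
$\norm A\le\frac12$. Compress $A$ to the span of $y_0,Ay_0,\dots,A^{K+1}y_0$.
The compression satisfies \eqref{eq:coco} and has norm at most $\frac12$, so
it comes from a monotone matrix. Since $y_k$ is a polynomial of degree at most
$k$ in $A$ applied to $y_0$, the iterates and residuals are unchanged up to
step $K$. The weights are unique, so they depend continuously on the matrix.
Add a small positive multiple of $I$ to the matrix, rescale $y_0$, and take
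$c_*=\gamma/(2\norm{y_0})$.
\end{proof}

The rest of this section reduces Theorem~\ref{thm:main} to the construction of
an inner product.

\subsection{Orbits with two steps per rung}

It is convenient to number vectors from an integer $N$, which will be large.

\begin{lemma}[Ladder orbits]\label{lem:ladder}
Let $L=I-A$ be injective, and let $(G_n)_{n\ge N}$ be linearly independent.
Let $0<p_n<1$ and $0\le q_n<1$, with $q_N=0$. Put $D_n=G_n-G_{n-1}$ and
$H_n=G_n+p_nD_{n+1}$. Suppose that
\begin{equation}\label{eq:ladder}
LG_n=(1-q_n)H_n+q_nH_{n-1}\qquad(n\ge N),
\end{equation}
and that for every $n>N$, with $j=n-N-1$,
\begin{equation}\label{eq:exact}
\inner{L^jG_n}{L^jD_n}=0,\qquad
\inner{L^j(H_n+(1-p_{n-1})D_n)}{L^jD_{n+1}}=0 .
\end{equation}
If $Ay_0=G_N$, then AA(1) has unique weights, and
$g_{2j}=L^jG_{N+j}$, $g_{2j+1}=L^jH_{N+j}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
We have $g_1=LG_N=H_N$. Suppose that $g_{2j}=L^jG_{n-1}$ and
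$g_{2j+1}=L^jH_{n-1}$, where $n=N+j+1$. These points are distinct. The line
through them has direction $L^jD_n$ and contains $L^jG_n$, which is its point
of least norm by \eqref{eq:exact}. Hence $g_{2j+2}=L^{j+1}G_n$.

By \eqref{eq:ladder}, $g_{2j+1}$ and $g_{2j+2}$ are distinct points of the
line through $L^jH_{n-1}$ and $L^jH_n$. Since
$H_n-H_{n-1}=p_nD_{n+1}+(1-p_{n-1})D_n$, the quantity
$\inner{L^jH_n}{L^j(H_n-H_{n-1})}$ equals $1-p_{n-1}$ times the first
expression in \eqref{eq:exact} plus $p_n$ times the second. So it vanishes,
and $g_{2j+3}=L^{j+1}H_n$.
\end{proof}

When $L$ is close to $I$, conditions \eqref{eq:exact} are close to
\begin{equation}\label{eq:limit}
\inner{G_n}{D_n}=0,\qquad\inner{G_n+D_n}{D_{n+1}}=0 .
\end{equation}
We first solve these approximately, with room to spare in the monotonicity.

\subsection{The model}

Let $V$ be the real vector space with algebraic basis $(X_n)_{n>N}$. Given
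numbers $c_n,\sigma_n,\lambda_n$ for $n>N$, put $\sigma_N=0$ and define vectors
$u_n$ and a linear map $B$ by
\begin{equation}\label{eq:B}
u_n=X_{n+1}-\sigma_nX_n\quad(n\ge N),\qquad
BX_n=\lambda_n(u_{n-1}-c_nu_n)\quad(n>N).
\end{equation}
For a symmetric bilinear form $\bb$ on $V$ and $n>N$, put
\[
\E_n(\bb)=\bb(u_n,\,c_nu_n-u_{n-1}),\qquad
\E_n'(\bb)=\bb(2c_nu_n-u_{n-1},\,c_{n+1}u_{n+1}-u_n).
\]
Up to positive factors, these are the two expressions in \eqref{eq:limit} for
$G_n=c_{N+1}\cdots c_n\,u_n$.

\begin{proposition}[The model]\label{prop:model}
Fix $a\ge4$. There is a constant $C$ such that, for every sufficiently large
$N$, there are numbers $c_n,\sigma_n,\lambda_n>0$ and an inner product $\bb_0$
on $V$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\bb_0(u_n,u_n)=1$, $\ \bb_0(X_n,X_n)\le Cn^2$, $\ \E_n(\bb_0)=0$ and
$|\E_n'(\bb_0)|\le n^{-7}$.
\item For every $z=\sum z_nX_n\in V$,
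\[
\bb_0(z,z)\ge\sum n^{-4}z_n^2,\qquad
\bb_0(Bz,z)\ge\sum n^{-4}\lambda_nz_n^2 .
\]
\item $\frac13\le c_n<1$, $\ (Cn)^{-1}\le\sigma_n\le C$ and
$C^{-1}\le\lambda_{n+1}/\lambda_n\le C$ for $n>N$.
\item For fixed $N$ we have $\sum(1-c_n)<\infty$,
$\ \lambda_n\asymp n^{-2a-11/5}$, and $\sigma_n\ge1+n^{-3/5}$ for large $n$.
\end{enumerate}
\end{proposition}

\begin{remark}[The mechanism]
The residual turns through an angle $\theta_n$ of order $n^{-3/5}$ on each
rung, and its length is multiplied by about $\cos\theta_n$. The product of
these factors is positive. The plane of rotation drifts slowly and is almost
invariant under $B$, with an eigenvalue that tends to zero. The second
condition in \eqref{eq:limit} lets the angles shrink only if each rung also
has a small component in a new direction. These components supply the strict
positivity in (ii). Finally, $\sigma_n>1$ for large $n$ forces a positive
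combination of the $G_n$ to vanish. This is what puts the solution at finite
distance from $y_0$.
\end{remark}

\section{Construction of the model}\label{sec:model}

In this section constants may depend on $a$ but not on $N$, and $N$ is as
large as needed.

\subsection{Slowly varying parameters}

For real $x\ge0.9N$ define
\[
h=\frac{x-N^7}{x+N^7},\qquad
\theta=\frac{(N/x)^{3/5}}{|h(N)|},\qquad
\rho=1+\theta h,\qquad
\psi=a\log\frac{(x+N^7)^2}{x},\qquad
\omega=e^{i\theta}-\rho .
\]
A subscript $n$ means evaluation at $x=n$. We have
\begin{equation}\label{eq:params}
x^{-3/5}\le\theta\le1.1,\qquad|\omega|\asymp\theta,\qquad
\psi'=\frac{ah}x,\qquad h'=\frac{1-h^2}{2x}.
\end{equation}
Also $\rho\ge-0.1$, $\rho_N=0$, and
$\rho_n\ge1-(N/n)^{3/5}\ge\frac3{5n}$ for $n>N$.

Let $W$ be a product of real powers of $x$, $\theta$ and $e^\psi$. We write
$f=\Sy(W)$ if $|f^{(j)}(x)|\le C_jW(x)x^{-j}$ for every $j\ge0$. For example,
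$h=\Sy(1)$ and $\omega=\Sy(\theta)$. Such estimates can be added and
multiplied, and they survive bounded shifts of $x$. Taking a difference
$f(x+1)-f(x)$ gains a factor $1/x$. If $f=\Sy(W)$ and $f\asymp W$, then
$f^s=\Sy(W^s)$. We also use the rule
\begin{equation}\label{eq:rule}
f=\Sy(1)\ \text{ and }\ |f|\le C\theta^2x^{-b}
\quad\Longrightarrow\quad
f=\Sy(\theta^2x^{-b'})\ \text{ for every }b'<b .
\end{equation}
To see this, apply the interpolation inequality
$\norm{F^{(j)}}_\infty\le C\norm F_\infty^{1-j/l}\norm F_{C^l}^{j/l}$ to
$F(s)=f(sx)$ on $[1,2]$, with $l$ large, and use $\theta\ge x^{-3/5}$. Only
finitely many shifts occur below, so all estimates hold for $x\ge0.95N$.

Let $\kappa(t)$ be a positive multiple of $t^{123}e^{-t}$ for $t>0$ and zero
for $t\le0$, normalized in $L^2(\R)$. Put
\[
U(x)=\kappa(\,\cdot-x^{1/5})\in L^2(\R;\mathbb C).
\]
We regard $L^2(\R;\mathbb C)$ as a real Hilbert space. Then $\norm U=1$ and
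$\norm{U^{(j)}(x)}\le Cx^{-4j/5}$ for $j\le3$. The autocorrelation of $\kappa$
at lag $s\ge0$ is $e^{-s}$ times a polynomial, so
$\inner{U(x)}{U(x+j)}=\Sy(1)$ for each integer $j\geq0$.

Choose phases with $\Phi_{n+1}=\Phi_n+\theta_n$. Given a function $w\ge0$,
define vectors in $L^2(\R;\mathbb C)\oplus\ell^2$ by
\[
Y_n=e^{i\Phi_n}U_n\oplus\sqrt{w_n}\,\mathbf e_n,\qquad
F_n=Y_{n+1}-\rho_nY_n,
\]
where the $\mathbf e_n$ are orthonormal. Put
\[
f_n=\norm{F_n},\qquad u_n=F_n/f_n,\qquad c_n=\inner{u_{n-1}}{u_n}.
\]
The same definitions make sense on every lattice $x+\mathbb Z$, so inner
products of neighbouring vectors are functions of the real variable $x$.

\subsection{The orthogonality conditions}

The vectors $T_n^-=u_{n-1}/c_n-u_n$ and $T_n^+=u_{n+1}/c_{n+1}-u_n$ are
orthogonal to $u_n$. Define
\[
\D_n=2\inner{T_n^+}{T_n^++T_n^-}
=\norm{T_n^++T_n^-}^2+c_{n+1}^{-2}-c_n^{-2}.
\]
We have $2c_nu_n-u_{n-1}=c_n(u_n-T_n^-)$ and
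$c_{n+1}u_{n+1}-u_n=c_{n+1}^2(T_n^+-\norm{T_n^+}^2u_n)$. Therefore
\begin{equation}\label{eq:defect}
\inner{2c_nu_n-u_{n-1}}{c_{n+1}u_{n+1}-u_n}=-\tfrac12c_nc_{n+1}^2\D_n .
\end{equation}

\begin{lemma}[Choice of $w$]\label{lem:w}
There is a function $w=\Sy(\theta^4/x)$ with $w\asymp\theta^4/x$ for which
\[
|\D|\le x^{-7},\qquad f=|\omega|\big(1+\Sy(x^{-1/6})\big),\qquad
c=\cos\theta+\Sy(\theta^2x^{-1/6}).
\]
\end{lemma}
\begin{proof}
Let $\Gamma[w]$ be the Gram matrix of $F_{x-1},F_x,F_{x+1}$ divided by
$|\omega(x)|^2$, with indices in $\{-1,0,1\}$. It is affine in $w$, which
defines it for $w$ of either sign. Expanding the definition of $\D$ gives
\[
\D[w]=\mathcal F(\Gamma[w]),\qquad
\mathcal F(\Gamma)=\frac{2\Gamma_{0,0}}{\Gamma_{0,1}}
\Big(\frac{\Gamma_{1,1}}{\Gamma_{0,1}}
+\frac{\Gamma_{-1,1}}{\Gamma_{-1,0}}\Big)-4 .
\]
The function $\mathcal F$ is smooth near the compact set of matrices
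$\Gamma^\theta=(\cos(j-l)\theta)_{j,l}$, $0\le\theta\le1.1$.

\emph{Step 1: $w=0$.} Here $F_n=e^{i\Phi_n}\omega_n\widetilde U_n$, where
\[
\widetilde U(x)=U(x)+\frac{e^{i\theta}}\omega\big(U(x+1)-U(x)\big).
\]
By \eqref{eq:params}, $\norm{\widetilde U-U}\le Cx^{-1/5}$ and
$\norm{\widetilde U^{(j)}}\le Cx^{-4j/5}$ for $j=1,2$. Write
$F_{n+j}=e^{i(\Phi_n+j\theta_n)}\omega_nR_j$, so that
\[
R_0=\widetilde U_n,\qquad
R_1=\frac{\omega_{n+1}}{\omega_n}\widetilde U_{n+1},\qquad
R_{-1}=e^{i(\theta_n-\theta_{n-1})}
\frac{\omega_{n-1}}{\omega_n}\widetilde U_{n-1}.
\]
Then $R_{\pm1}-R_0=O(n^{-4/5})$ and
$R_1-2R_0+R_{-1}=O(\theta_n/n+n^{-8/5})=O(\theta_nn^{-4/5})$. Hence
\begin{equation}\label{eq:rot}
\frac{F_{n\pm1}}{f_n}=e^{\pm i\theta_n}u_n+O(n^{-4/5}),\qquad
\frac{F_{n+1}+F_{n-1}}{f_n}=2\cos\theta_n\,u_n+O(\theta_nn^{-4/5}).
\end{equation}
The unnormalized Gram entries are $\Sy(1)$, so \eqref{eq:rot} and
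\eqref{eq:rule} give $\Gamma[0]=\Gamma^\theta+\Sy(x^{-1/6})$.

Now $T_n^\pm$ is the part of $F_{n\pm1}$ orthogonal to $u_n$, divided by
$\inner{F_{n\pm1}}{u_n}$. By \eqref{eq:rot},
\[
T_n^\pm=\pm i\tan\theta_n\,u_n+O(n^{-4/5}),\qquad
T_n^++T_n^-=O(\theta_nn^{-4/5}).
\]
Since $c^{-2}=1+\norm{T^-}^2$, rule \eqref{eq:rule} yields
\begin{equation}\label{eq:D0}
c^{-2}=1+\tan^2\theta+\Sy(\theta^2x^{-1/6}),\qquad
\D[0]=(\tan^2\theta)'+\Sy(\theta^2x^{-7/6}).
\end{equation}
Note that $-(\tan^2\theta)'\asymp\theta^2/x$.

\emph{Step 2: linearization.} Let $\Sigma$ be the $3\times3$ tridiagonal
matrix with diagonal entries $1+\rho^2$ and off-diagonal entries $-\rho$. If
$\eta=\Sy(W)$, then
\[
\Gamma[w+\eta]-\Gamma[w]=|\omega|^{-2}\big(\eta\Sigma+\Sy(W/x)\big).
\]
The derivative of $\mathcal F$ at $\Gamma^\theta$ in the direction $\Sigma$ is
\[
Q=\frac{2(1+\rho^2)(1+2\cos^2\theta)+8\rho\cos\theta}{\cos^2\theta},
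\qquad Q=\Sy(1),\quad Q\ge1 .
\]
Suppose that $w=\Sy(\theta^4/x)$ and $W=\theta^4x^{-1-j/6}$ with $j\ge0$. The
whole segment from $\Gamma[w]$ to $\Gamma[w+\eta]$ is then
$\Gamma^\theta+\Sy(x^{-1/6})$. Integrating along it gives
\begin{equation}\label{eq:lin}
\D[w+\eta]-\D[w]=\frac{Q\eta}{|\omega|^2}+\Sy(W\theta^{-2}x^{-1/6}).
\end{equation}

\emph{Step 3: iteration.} Put $w^{(0)}=0$ and
$w^{(j+1)}=w^{(j)}-|\omega|^2\D[w^{(j)}]/Q$. By \eqref{eq:D0} and
\eqref{eq:lin}, induction gives $\D[w^{(j)}]=\Sy(\theta^2x^{-1-j/6})$ and, for
$j\ge1$,
\[
w^{(j)}=-|\omega|^2(\tan^2\theta)'/Q+\Sy(\theta^4x^{-7/6}).
\]
Take $w=w^{(37)}$. Since $\Gamma[w]-\Gamma[0]=\Sy(\theta^2/x)$, the estimates
for $f$ and $c$ from Step~1 persist.
\end{proof}

Fix this $w$. For $n>N$ set
\[
X_n=\frac{Y_n}{f_{n-1}},\qquad
\sigma_n=\frac{\rho_nf_{n-1}}{f_n},\qquad
\tau_n=\frac{w_n}{f_{n-1}^2},\qquad
\lambda_n=\tau_ne^{-2\psi_n}.
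\]
Since $\rho_N=0$, we have $u_n=X_{n+1}-\sigma_nX_n$ with $\sigma_N=0$, as in
\eqref{eq:B}. Let $\bb_0$ be the ambient inner product. Lemma~\ref{lem:w}
gives
\begin{equation}\label{eq:sizes}
\tau\asymp\theta^2/x,\qquad
1-c\asymp\theta^2,\qquad
f(x-1)/f(x)=1+\Sy(1/x),\qquad
\sigma=1+\theta h+\Sy(1/x).
\end{equation}
Parts (i), (iii) and (iv) of Proposition~\ref{prop:model} follow from
\eqref{eq:params}, \eqref{eq:defect}, \eqref{eq:sizes} and the lower bound on
$\rho_n$. The $\ell^2$ components give
$\bb_0(z,z)\ge\sum\tau_nz_n^2\ge\sum n^{-4}z_n^2$. Only the second inequality
of (ii) remains.

\subsection{Monotonicity}

Write $\bb_0(Bz,z)=I_1+I_2$, where $I_1$ comes from $\ell^2$ and $I_2$ from
$L^2$. The next two lemmas complete the proof of
Proposition~\ref{prop:model}.

\begin{lemma}\label{lem:I1}
$I_1\ge2\sum n^{-4}\lambda_nz_n^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:B},
\[
I_1=\sum_n\lambda_nz_n\big[(1+c_n\sigma_n)\tau_nz_n
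-c_n\tau_{n+1}z_{n+1}-\sigma_{n-1}\tau_{n-1}z_{n-1}\big].
\]
Put $\zeta_n=\tau_ne^{-\psi_n}z_n$,
$\alpha_n=c_ne^{\psi_{n+1}-\psi_n}$ and
$\beta_n=\sigma_ne^{\psi_n-\psi_{n+1}}$. Since $\alpha_n,\beta_n\ge0$ for
$n\ge N$,
\[
I_1=\sum_{n>N}\big[(1+\alpha_n\beta_n)\zeta_n^2
-(\alpha_n+\beta_n)\zeta_n\zeta_{n+1}\big]\ge\sum_{n>N}P_n\zeta_n^2,
\]
where
\[
P_n=(1-\alpha_n)(1-\beta_n)
+\tfrac12(\alpha_n+\beta_n-\alpha_{n-1}-\beta_{n-1}).
\]
We have $\alpha=c(1+ah/x)+\Sy(x^{-2})$, $\beta=1+\theta h+\Sy(1/x)$ and
$1-c=\Sy(\theta^2)$. Using \eqref{eq:params} to compute $(\theta h)'$, we find
\[
P=-(1-c)\theta h
+\frac\theta x\Big(ah^2-\frac{3h}{10}+\frac{1-h^2}4\Big)
+O\Big(\frac{\theta^2}x+\frac1{x^2}\Big).
\]
The large bracket is at least $\frac34h^2-\frac3{10}h+\frac14\ge0.22$. As
$N\to\infty$, $x^{-2}=o(\theta/x)$ uniformly in $x$.

If $x\le N^7/2$, then $h\le-\frac13$. The first term is then at least
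$\theta^3/C$, and it absorbs $O(\theta^2/x)$ because $\theta x\ge x^{2/5}$. If
$x\ge N^7/2$, then $\theta^2x\le CN^{-1/5}$, so the first term and
$\theta^2/x$ are both $o(\theta/x)$. In both cases $P\ge\theta/(5x)$.

Finally, $\zeta_n^2=\tau_n\lambda_nz_n^2$ and
$P_n\tau_n\ge C^{-1}\theta_n^3n^{-2}\ge C^{-1}n^{-19/5}\ge2n^{-4}$.
\end{proof}

\begin{lemma}\label{lem:I2}
$I_2\ge-CN^{-1}\sum n^{-4}\lambda_nz_n^2$.
\end{lemma}
\begin{proof}
Put $v_n=n^{1/5}$ and $\xi_n=z_ne^{i\Phi_n}/f_{n-1}$. The $L^2$ component of
$z$ is $\Xi(t)=\sum\xi_n\kappa(t-v_n)$, which vanishes for $t\le v_N$. With
$s_n=c_nf_{n-1}/f_n$ we have $BX_n=\lambda_n(F_{n-1}-s_nF_n)/f_{n-1}$. So the
$L^2$ component of $Bz$ is
\[
\sum_n\xi_n\lambda_n\big[\mu_{0,n}U_n+\mu_{1,n}(U_{n+1}-U_n)
+\mu_{2,n}(U_{n+1}-2U_n+U_{n-1})\big],
\]
where
\[
\mu_{0,n}=e^{-i\theta_{n-1}}\omega_{n-1}-s_n\omega_n,\qquad
\mu_{2,n}=-\rho_{n-1}e^{-i\theta_{n-1}},\qquad
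\mu_{1,n}=-s_ne^{i\theta_n}-\mu_{2,n}.
\]
Since $s=\cos\theta+\Sy(\theta x^{-1/6})$,
\[
\mu_0=-i\omega\sin\theta+\Sy(\theta^2x^{-1/6}),\qquad
\mu_1=\Sy(\theta),\qquad\mu_2=\Sy(1).
\]
The real part of $-i\omega\sin\theta$ is $\sin^2\theta$. Hence
$\Lambda(v)=(\lambda\mu_0)(v^5)$ satisfies
\begin{equation}\label{eq:Lambda}
\operatorname{Re}\Lambda\asymp|\Lambda|\asymp\lambda\theta^2,\qquad
|\Lambda^{(j)}(v)|\le C_j|\Lambda(v)|\,v^{-j}.
\end{equation}
In particular, for $t,v\ge v_N-1$, the ratios $|\Lambda(v)/\Lambda(t)|$ and
$v/t$ and their reciprocals are at most $C(1+|t-v|)^C$.

For $t\ge v_N$, the $L^2$ component of $Bz$ at $t$ equals
$\Lambda(t)\Xi(t)+\sum\xi_nE_t(v_n)$, where
\begin{align*}
E_t(v)={}&(\Lambda(v)-\Lambda(t))\,\kappa(t-v)
+(\lambda\mu_1)(v^5)\,[\kappa(t-v^+)-\kappa(t-v)]\\
&+(\lambda\mu_2)(v^5)\,[\kappa(t-v^+)-2\kappa(t-v)+\kappa(t-v^-)]
\end{align*}
and $v^\pm=(v^5\pm1)^{1/5}$. Multiply $E_t$ by a smooth cutoff that equals $1$
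for $v\ge v_N$ and $0$ for $v\le v_N-1$. We claim that
\begin{equation}\label{eq:Et}
|E_t^{(j)}(v)|\le C|\Lambda(t)|\,t^{-1}e^{-|t-v|/2}\qquad(0\le j\le120).
\end{equation}
Indeed, $\kappa\in C^{122}$ and its derivatives are $O(e^{-2|\cdot|/3})$. The
first term of $E_t$ is therefore covered by \eqref{eq:Lambda}. The two square
brackets are integrals of the first and second derivatives of
$s\mapsto\kappa(t-(v^5+s)^{1/5})$. With their first $120$ derivatives in $v$,
they are $O(v^{-4}e^{-2|t-v|/3})$ and $O(v^{-8}e^{-2|t-v|/3})$, respectively.
Since $\theta\ge v^{-3}$, their coefficients and the derivatives of these
coefficients are $O(|\Lambda(v)|v^3)$ and $O(|\Lambda(v)|v^6)$. This proves
\eqref{eq:Et}.

Lemma~\ref{lem:kernel} now gives
\[
\Big|\sum_n\xi_nE_t(v_n)\Big|\le C|\Lambda(t)|
\Big(t^{-1/2}\int e^{-|t-v|/2}|\Xi(v)|\,dv
+t^{-15}\sum_ne^{-|t-v_n|/2}|\xi_n|\Big).
\]
Multiply by $|\Xi(t)|$ and integrate over $t\ge v_N$. Put
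$\mathcal N^2=\int|\Lambda||\Xi|^2$. The ratio bounds after \eqref{eq:Lambda}
let us replace $|\Lambda(t)|$ by $|\Lambda(t)\Lambda(v)|^{1/2}$, and $t^{-15}$
by $v_n^{-15}=n^{-3}$, at the cost of a smaller exponential rate. Young's
convolution inequality and Cauchy--Schwarz then yield
\[
I_2\ge(C^{-1}-CN^{-1/10})\,\mathcal N^2
-C\mathcal N\sum_nn^{-3}|\Lambda(v_n)|^{1/2}|\xi_n| .
\]
Here $|\Lambda(v_n)||\xi_n|^2\asymp\lambda_nz_n^2$. Minimizing over
$\mathcal N$ gives
\[
I_2\ge-C\Big(\sum n^{-3}\lambda_n^{1/2}|z_n|\Big)^2
\ge-C\sum_{n>N}n^{-2}\ \sum n^{-4}\lambda_nz_n^2 .\qedhere
\]
\end{proof}

\section{From the model to an exact orbit}\label{sec:exact}

We now perturb $\bb_0$ so that \eqref{eq:exact} holds exactly. Let
$\mathcal X$ be the Banach space of sequences $e=(e_n,e_n')_{n>N}$ with finite
norm $\norm e=\sup_nn^6\max(|e_n|,|e_n'|)$. Write
$\E(\bb)=(\E_n(\bb),\E_n'(\bb))_{n>N}$.

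\begin{lemma}[Local corrections]\label{lem:corr}
There are constants $C,\delta>0$, independent of $N$, and a linear map
$\mathcal R$ from $\mathcal X$ to symmetric bilinear forms on $V$ with the
following properties. We have $\E(\mathcal Re)=e$. The entries
$\Delta_{j,l}=(\mathcal Re)(X_j,X_l)$ vanish for $|j-l|>3$ and satisfy
$|\Delta_{j,l}|\le C\norm e\,j^{-4}$. If $\norm e\le\delta$, then
$\bb_0+\mathcal Re$ satisfies Proposition~\ref{prop:model}(ii) with the
right-hand sides halved.
\end{lemma}
\begin{proof}
Solve the equations in the following order, each for the indicated entry, and
set all other entries to zero.
\begin{center}
\begin{tabular}{lll}
equation & entry & its coefficient\\ \hline
$\E_{N+1}$ & $\Delta_{N+2,N+2}$ & $c_{N+1}$\\
$\E_{N+1}'$ & $\Delta_{N+2,N+3}$ & $2c_{N+1}c_{N+2}$\\
$\E_{N+2}$ & $\Delta_{N+3,N+3}$ & $c_{N+2}$\\
$\E_n$, $n\ge N+3$ & $\Delta_{n-1,n+1}$ & $\sigma_{n-1}$\\
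$\E_n'$, $n\ge N+2$ & $\Delta_{n-1,n+2}$ & $\sigma_{n-1}c_{n+1}$
\end{tabular}
\end{center}
Apart from its own entry, each equation involves only boundedly many entries
from earlier rows of the table, all with nearby indices. By
Proposition~\ref{prop:model}(iii), each of the last two rows loses a factor of
at most $Cn$. This proves the bound on $\Delta_{j,l}$.

The map $B$ is tridiagonal, and $BX_n$ has coefficients $O(\lambda_n)$. So
(iii) also gives
\[
|(\mathcal Re)(z,z)|\le C\norm e\sum n^{-4}z_n^2,\qquad
|(\mathcal Re)(Bz,z)|\le C\norm e\sum n^{-4}\lambda_nz_n^2 .
\]
Take $\delta=1/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a=\max(4,\nu)$, and fix $N\ge2/\delta$ large enough for
Proposition~\ref{prop:model}. Then $\norm{\E(\bb_0)}\le\delta/2$. From now on
constants may depend on $N$, but not on the small parameter $\varepsilon$
introduced below.

\emph{Step 1: the ladder.} Put $\gamma_N=1$ and
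$\gamma_n=c_{N+1}\cdots c_n$. By (iv), $\gamma_n$ decreases to a limit
$\gamma>0$. The vectors $G_n=\gamma_nu_n$ form a basis of $V$. By
\eqref{eq:B},
\begin{equation}\label{eq:BG}
BX_n=-\frac{\lambda_n}{\gamma_{n-1}}D_n,\qquad
BG_n=-\lambda_{n+1}D_{n+1}+c_n\sigma_n\lambda_nD_n,
\end{equation}
where the last term is absent for $n=N$. Let $A=\varepsilon B$ and $L=I-A$.
Define $q_N=0$ and, recursively,
\[
p_n=\frac{\varepsilon\lambda_{n+1}}{1-q_n},\qquad
q_{n+1}=\frac{\varepsilon c_{n+1}\sigma_{n+1}\lambda_{n+1}}{1-p_n}.
\]
For small $\varepsilon$, induction gives $p_n,q_n\le\frac12$, and hence
$p_n\le2\varepsilon\lambda_{n+1}$. Identity \eqref{eq:ladder} follows from
\eqref{eq:BG}.

\emph{Step 2: the inner product.} Each $LG_n$ is a convex combination of
$G_{n-1},G_n,G_{n+1}$, with weight at least $1-C\varepsilon\lambda_n$ on
$G_n$. Thus $L^jG_n$ is a convex combination of the $G_l$ with weight at least
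$1-Cj\varepsilon\lambda_n$ on $G_n$. Consequently
\begin{equation}\label{eq:near}
L^jG_n-G_n=\sum_lt_lG_l\qquad\text{with}\quad
\sum_l|t_l|\le Cj\varepsilon\lambda_n .
\end{equation}
Evaluate the two expressions in \eqref{eq:exact} with a form $\bb$ in place of
the inner product, and divide them by $\gamma_{n-1}\gamma_n$. Call the
resulting sequence $\E(\bb)+\mathcal P(\bb)$. The map $\mathcal P$ is linear.
By \eqref{eq:near}, the bound on $p_n$, and $\lambda_n\le Cn^{-8}$,
\[
\norm{\mathcal P(\bb)}\le C\varepsilon\sup_{j,l}|\bb(G_j,G_l)| .
\]
The supremum is at most $1$ for $\bb_0$, and at most $C\norm e$ for
$\mathcal Re$. So for small $\varepsilon$ the map
\[
e\longmapsto-\E(\bb_0)-\mathcal P(\bb_0+\mathcal Re)
\]
is a contraction of the ball $\norm e\le\delta$ into itself. Let $e$ be its
fixed point. By Lemma~\ref{lem:corr}, $\bb_0+\mathcal Re$ is an inner product,
and \eqref{eq:exact} holds for it. Let $\Hh$ be the completion of $V$. In this
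norm, $\norm{u_n}$ is bounded and tends to $1$, and $\norm{X_n}\le Cn$.

\emph{Step 3: the operator.} Since $\sum n^4\lambda_n<\infty$, for $z\in V$
\[
\norm{Bz}^2\le C\Big(\sum\lambda_n|z_n|\Big)^2
\le C\sum n^{-4}\lambda_nz_n^2\le C\inner{Bz}z .
\]
The constants do not depend on $\varepsilon$. Hence, for small $\varepsilon$,
$A$ extends to $\Hh$, satisfies \eqref{eq:coco}, and has $\norm A\le\frac12$.
The coordinate functional $z\mapsto z_n$ has norm at most $\sqrt2\,n^2$, and
$\sum n^2\norm{AX_n}<\infty$. Therefore $A$ is of trace class, and so is the
monotone operator $M=A(I-A)^{-1}$.

\emph{Step 4: the starting point.} Put $\pi_N=1$ and
$\pi_n=(\sigma_{N+1}\cdots\sigma_n)^{-1}$. By (iv), $\pi_n$ decays faster than
every power of $n$. The sum $\sum_{n=N}^l\pi_nu_n$ telescopes to
$\pi_lX_{l+1}$, which tends to zero. Let $\varpi_n$ be proportional to
$\pi_n/\gamma_n$, with $\sum\varpi_n=1$. Then
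\[
\sum_{n\ge N}\varpi_nG_n=0 .
\]
By \eqref{eq:BG}, $G_N-G_n=AS_n$, where
$S_n=\sum_{N<j\le n}\gamma_{j-1}X_j/(\varepsilon\lambda_j)$ grows at most
polynomially in $n$. Hence $y_0=\sum\varpi_nS_n$ converges in $\Hh$, and
$Ay_0=G_N$.

The range of $A$ contains $G_N$ and every $D_n$, so it is dense. If $Az=0$,
then $\inner{(A+A^*)z}z=0$. Since $A+A^*$ is positive semidefinite, this gives
$A^*z=0$, and so $z=0$. Thus $A$ and $M$ are injective.

\emph{Step 5: the orbit.} Lemma~\ref{lem:ladder} applies. By \eqref{eq:near},
$\norm{g_{2j}}=\norm{L^jG_{N+j}}\to\gamma$. The residual norms are
nonincreasing, so $\norm{r(y_k)}\ge\gamma$ for every $k$. Finally, with
$n=N+\lfloor k/2\rfloor$,
\[
\norm{A^2y_k}\le\max(\norm{AG_n},\norm{AH_n})\le C\lambda_n\le Cn^{-2a}.
\]
Kato's inequality gives $\norm{y_k}\ge\gamma^2n^{2a}/C\ge\gamma'k^\nu$.
\end{proof}

\begin{remark}[Damping does not help]
Consider the relaxed update $y_{k+1}=\bar y_k-\beta A\bar y_k$ with a fixed
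$\beta>0$. In the proof $\varepsilon$ may be taken as small as we like, so
$A/\beta$ also satisfies \eqref{eq:coco} and has norm less than one. The
least-squares weights are invariant under scaling. The relaxed method for
$A/\beta$ therefore follows the same orbit.
\end{remark}

\section{Discussion and open problems}

\textbf{What descent misses.} The bound \eqref{eq:ppm} rests on two
properties of PPM: the residual decreases, and the iterates stay near the
solution set. On linear problems AA keeps the first property. With memory one
it can lose the second, badly enough to leave no rate at all. The monotonicity
statement of \cite[Cor.~2.5]{JSY} is correct, but it does not make a safeguard
redundant. By Lemma~\ref{lem:dist}, it is enough for a safeguard to control
the distance travelled.

\textbf{Open problems.}
(1) \emph{Larger windows}: Lemma~\ref{lem:ladder} is specific to $m=1$, and we
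do not know whether AA($m$) can stagnate for $2\le m<\infty$.
(2) \emph{Normal operators}: our construction relies on approximate
eigenvectors that are nearly parallel for nearby eigenvalues. Does AA(1) have
a dimension-free rate when $M$ is normal, or self-adjoint?
(3) \emph{Constants}: the constant $c_*$ produced by the proof is extremely
small, so the theorem concerns guarantees rather than typical behaviour. The
best constant is unknown, as is the best exponent in
Proposition~\ref{prop:restart}.

\appendix
\section{A kernel lemma}

\begin{lemma}\label{lem:kernel}
Let $\kappa$ be as in Section~\ref{sec:model}, and let $t\ge1$. Suppose that
$E\in C^{120}(\R)$ satisfies $|E^{(j)}(v)|\le e^{-|t-v|/2}$ for
$0\le j\le120$. For every finite sum $\Xi=\sum\xi_n\kappa(\,\cdot-v_n)$,
\[
\Big|\sum\xi_nE(v_n)\Big|\le Ct^{1/2}\int e^{-|t-v|/2}|\Xi(v)|\,dv
+Ct^{-15}\sum e^{-|t-v_n|/2}|\xi_n|,
\]
where $C$ is an absolute constant.
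\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of
orders $1,\dots,119$. Put $\eta=t^{-1/8}$ and
$\widetilde E=E*\eta^{-1}\chi(\cdot/\eta)$. Taylor's formula gives
\[
|E-\widetilde E|\le C\eta^{120}e^{-|t-v|/2}=Ct^{-15}e^{-|t-v|/2},
\]
which accounts for the second term. Placing at most four derivatives on $\chi$
gives
\[
|(1-\partial)^{124}\widetilde E|\le C\eta^{-4}e^{-|t-v|/2}
=Ct^{1/2}e^{-|t-v|/2}.
\]
The distribution $(1+\partial)^{124}\kappa$ is a nonzero multiple of the Dirac
mass at zero. Hence $\sum\xi_n\widetilde E(v_n)$ is a constant multiple of
$\int\Xi\,(1-\partial)^{124}\widetilde E\,dv$, which gives the first term.
\end{proof}

\end{document}
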